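# A percolation threshold for matching the spectral moments of kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a large kernel matrix can be studied through a small random kernel matrix with the same expected spectral moments. For uniformly distributed data and quickly decaying kernels, Lepilov proposed a kernel-independent sampling rule that matches these moments approximately, and left exact matching open. We determine how many points an exact rule needs. For kernels of finite range in dimension $D\ge2$, matching $r$ moments takes $\Theta(r)$ points when the density of the data is below the threshold of continuum percolation. It takes $e^{\Theta(r)}$ points at every density above that threshold. At high density, the exponential bound holds even for radial kernels alone, for every rule that selects and rescales data points. At high density we also show that the best accuracy with which $k$ points can reproduce the eigenvalue distribution is $k^{-1/D}$, up to logarithms.

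## 1 Introduction

### Background

Let $A$ be the kernel matrix of $n$ data points. A small random principal submatrix locates every eigenvalue of $A$ to within $\epsilon n$ [2, 3]. This says little when the kernel decays so quickly that most eigenvalues are bounded, as for Euclidean random matrices at fixed density [4].

For this regime, Lepilov [1] draws $k$ of the points, shrinks them by a random factor, and forms their kernel matrix $B$. The law of the factor is computed once and serves for every kernel. It is chosen so that the first $k$ expected spectral moments of $B$ approximate those of $A$, with the aim of locating $k$ eigenvalue quantiles. Section 2.2 of [1] notes that no way of making the match exact is known. We ask how far any kernel-independent choice of the small point set can go.

Several lines of work are related. Exponential lower bounds for spectrum estimation are known for worst-case graphs accessed by random walks [5], whereas our data have a known, uniform law. Linked-cluster expansions [6] express traces through small subsystems, but with weights of both signs, so they do not define a random matrix. Special quasirandom structures [7] are small periodic samples designed to imitate the correlations of a random medium. The realizability of prescribed correlations by point processes is studied in [8].

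Closest in spirit to our lower bound is the work of Benjamini, Gurel-Gurevich and Peled [9, Theorem 19]. They show that no finite order of independence forces an infinite percolation cluster. Our question is a quantitative one, about how large the clusters must be when only averages over connected patterns are prescribed. We know of no earlier bound for it.

### Our contribution

Fix $D\ge2$ and $\rho>0$, and take the range of the kernel as the unit of length. Let $X$ consist of $n$ independent uniform points in $\Lambda=[0,L]^D$, where $L^D=n/\rho$. On the unit cube, this corresponds to a range $h$ with $nh^D=\rho$. Let $\mathcal K$ be the class of continuous, symmetric, positive semidefinite kernels on $\mathbb R^D$ with
$$\kappa(x,x)=1,\qquad \kappa(x,y)=0\quad\text{for }|x-y|\ge1 .$$

A *$k$-surrogate* is any random nonempty set $Y\subset\mathbb R^D$ of at most $k$ points. Its size may be random. Write $A=\kappa(X,X)$ and $B=\kappa(Y,Y)$. We call $Y$ *exact to order $r$* for $\kappa$ if
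$$\mathbb E\,\frac{\operatorname{tr}B^j}{|Y|}=\mathbb E\,\frac{\operatorname{tr}A^j}{n},\qquad j=1,\dots,r. \tag{1}$$
Let $k_n(r)$ be the least $k$ for which one $k$-surrogate is exact to order $r$ for all $\kappa\in\mathcal K$.

Some cutoff on the kernel is needed. If (1) holds with $j=2$ for all Gaussians $e^{-\lambda|x-y|^2}$ with $\lambda\ge\lambda_0$, then it holds for all $\lambda>0$ by analyticity. Letting $\lambda\to0$ gives $\mathbb E|Y|=n$.

Let $\rho_c\in(0,\infty)$ be the critical intensity for percolation of a Poisson process in which points are joined at distance less than 1. Our main result (Propositions 2 and 6 and Corollary 1) is that, for large $n$,
$$k_n(r)=\begin{cases}\Theta(r),&\rho<\rho_c,\\ e^{\Theta(r)},&\rho>\rho_c.\end{cases}$$
We prove three further statements.

- The budget used in [1], $r$ points for $r$ moments, allows an exact match when $\rho r$ is below one constant and rules it out when $\rho r$ is above another.
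- For $\rho\ge\rho_1(D)$, the exponential bound holds even if (1) is required only of radial kernels, provided that $Y$ has a density given $|Y|$. This covers every rule that selects points of $X$ and dilates them by an independent factor.
- For $\rho\ge\rho_1(D)$, the best kernel-independent error in the mean eigenvalue distribution is $k^{-1/D}$, up to logarithms. For $\rho<\rho_c$ it is exponentially small in $k$.

Section 2 contains the statements and proofs, and Section 3 discusses their limitations.

We use the following notation. Points $x,y$ are *adjacent* if $0<|x-y|<1$. The volume of the unit ball is $\omega$, and $\Pi$ is a Poisson process of intensity $\rho$ on $\mathbb R^D$. Positive constants $c,C$ depend only on $D$ and $\rho$. "Large $n$" may also depend on $r$ or $k$, but never on $Y$. For a function $\Phi$ of finite sets, put
$$\nu(\Phi)=\mathbb E\big[n\,\Phi(Y)/|Y|\big].$$
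We say that $\Phi$ is *matched* if $\nu(\Phi)=\mathbb E\,\Phi(X)$.

## 2 Theoretical results

### 2.1 Matching traces exactly

We start from a form of the linked-cluster expansion and then make its weights nonnegative. Let $W$ be finite, and let $Z\subseteq W$ be connected with $1\le|Z|\le r$. Let $b(Z,W)$ be the number of points of $W\setminus Z$ adjacent to some point of $Z$, and set
$$\alpha(Z,W)=\sum_{i=0}^{r-|Z|}(-1)^i\binom{b(Z,W)}{i}.$$
For all other $Z$, set $\alpha(Z,W)=0$.

**Proposition 1.** *Let $\kappa\in\mathcal K$, $1\le j\le r$ and $G(W)=\operatorname{tr}\kappa(W,W)^j$. Then $G(W)=\sum_{Z\subseteq W}\alpha(Z,W)\,G(Z)$.*

*Proof.* Group the terms of the trace by the set of points they use. This gives $G(W)=\sum_{S\subseteq W}g(S)$, where $g(S)=0$ unless $S$ is connected and $|S|\le r$. By Möbius inversion, $g(S)=\sum_{V\subseteq S}(-1)^{|S\setminus V|}G(V)$.

Split $G(V)$ over the components of $V$. A connected $Z\subseteq V$ is a component exactly when no point of $V\setminus Z$ is adjacent to $Z$. The signs attached to $Z$ therefore cancel unless every point of $S\setminus Z$ is adjacent to $Z$. In that case $Z$ contributes $(-1)^{|S\setminus Z|}G(Z)$ to $g(S)$. Summing over $|S|\le r$ gives the claim. ∎

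**Proposition 2.** *For large $n$:*

*(a) $k_n(r)\le r$ if $(r-1)\omega\rho\le1$;*

*(b) $k_n(r)\le Cr$ if $\rho<\rho_c$;*

*(c) $k_n(r)\le e^{Cr}$ for every $\rho$.*

*In each case the surrogate has a density.*

*Proof.* Suppose that $G(W)=\sum_{Z\subseteq W,\,|Z|\le k}a(Z,W)G(Z)$ for every $G$ as in Proposition 1, where $a$ may depend on auxiliary randomness. For an $l$-point set $Z\subset\Lambda$, let $X'$ consist of $n-l$ uniform points in $\Lambda$, and put $w(Z)=\mathbb E\,a(Z,Z\cup X')$. Then
$$\mathbb E\,G(X)=\sum_{l=1}^k\binom nl L^{-Dl}\int_{\Lambda^l}w\,G .$$
If $w\ge0$, give $Y$ the density $\frac ln\binom nlL^{-Dl}w$ on $\Lambda^l$, for $1\le l\le k$. The case $j=1$, where $G(W)=|W|$, shows that the total mass is 1. The other cases give (1). So it suffices to arrange that $w\ge0$.

Let $N(Z)$ be the union of the open unit balls around the points of $Z$, and let $v=\operatorname{vol}(N(Z)\cap\Lambda)/L^D$. Then $nv\le l\omega\rho$, and $b=b(Z,Z\cup X')$ is binomial with parameters $n-l$ and $v$.

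(a) Take $a=\alpha$. For connected $Z$,
$$w(Z)=\sum_{i=0}^{r-l}(-1)^i\binom{n-l}{i}v^i .$$
This equals 1 if $l=r$. If $l<r$, then $nv\le1$, so the terms do not increase in absolute value and the sum is nonnegative.

(b), (c) Let $k\ge r$, and partition $\mathbb R^D$ into cells independently of $X$. A *fragment* of $W$ is a component of the part of $W$ in one cell. Let $V$ range over the fragments with at most $k$ points, and set
$$a(Z,W)=\sum_V\mathbf 1\{Z=V\}+d(Z,W),\qquad d(Z,W)=\alpha(Z,W)-\sum_V\alpha(Z,V).$$
Proposition 1, applied to $W$ and to each $V$, gives the required identity. Only connected $Z$ with $l\le r$ can have negative weight, so fix such a $Z$.

Let $\mathcal E$ be the event that $N(Z)$ is not inside one cell, or that the fragment of $Z\cup X'$ containing $Z$ has more than $k$ points. Outside $\mathcal E$ we have $d=0$, and always $|d|\le2^{b+1}$. Since $\mathbb E\,4^b\le e^{3\omega\rho r}$, the Cauchy–Schwarz inequality gives
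$$\mathbb E|d|\le2e^{3\omega\rho r/2}\,\mathbb P(\mathcal E)^{1/2}.$$
On the other hand, $Z$ is itself a fragment if $N(Z)$ is inside one cell and $b=0$. These two events are independent. If $\mathbb P(\mathcal E)\le\frac12$ and $n$ is large, both occur with probability at least $\frac12(1-v)^n\ge\frac12e^{-2\omega\rho r}$. Hence $w(Z)\ge0$ as soon as
$$\mathbb P(\mathcal E)\le\tfrac1{16}e^{-7\omega\rho r}. \tag{2}$$

For (c), use a uniformly shifted grid of side $\ell$. Then $\mathbb P(\mathcal E)\le D(r+1)/\ell+(r+\rho\ell^D)/k$, where the second term comes from Markov's inequality. Taking first $\ell$ and then $k$ exponentially large in $r$ gives (2).

For (b), use a single cell. Let $\xi$ be the size of the component of the origin in $\Pi\cup\{0\}$. For $\rho<\rho_c$ there is $\gamma>0$ with $m=\mathbb E\,e^{\gamma\xi}<\infty$ [11, Section 10.1].

Explore $\Pi$ from each point of $Z$ in turn. At each stage the undiscovered points form a Poisson process on the unexplored region. So the size of the component of $Z$ in $Z\cup\Pi$ is stochastically dominated by a sum of $l$ independent copies of $\xi$. The event $\mathcal E$ is increasing in the point set, and $\mathbb P(|\Pi\cap\Lambda|\ge n)\ge\frac12$. Therefore
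$$\mathbb P(\mathcal E)\le2m^le^{-\gamma k}, \tag{3}$$
and $k=Cr$ gives (2). ∎

**Example 1.** Let $r=2$ and $\omega\rho\le1$, and let $n\to\infty$. The surrogate in (a) is a single point with probability $1-\omega\rho$. Otherwise it is a pair whose difference is uniform in the unit ball. For $\kappa(x,y)=\phi(x-y)$ and $j=2$, both sides of (1) tend to $1+\rho\int\phi^2$.

### 2.2 What the traces determine

For the lower bounds we must recover geometric information from (1). We treat two cases together.

- **Case G.** $Y$ is exact to order $r$ for all $\kappa\in\mathcal K$.
- **Case R.** $Y$ has a density and is exact to order $r$ for all radial $\kappa\in\mathcal K$.

A *closed walk* of length $j$ in $W$ is a sequence $(x_1,\dots,x_j)$ in $W$ whose cyclically consecutive points are adjacent. The *label* of a step from $x$ to $y$ is the pair $\{x,y\}$ in Case G, and the length $|x-y|$ in Case R.

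**Proposition 3.** *In either case, let $2\le j\le r$, and let $H$ be a bounded, universally measurable function of multisets of $j$ labels. Then the sum of $H$ over all closed walks of length $j$ is matched.*

*Proof.* Let $\chi_s$ be the indicator of the ball of radius $s/2$. Let $\phi$ be the multiple of $\int_0^1\chi_s*\chi_s\,ds$ with $\phi(0)=1$. Then $\kappa_0(x,y)=\phi(x-y)$ is a radial member of $\mathcal K$. Restricting the integral to $s\le(1+|\zeta|)^{-1}$ shows that $\hat\phi(\zeta)\ge c(1+|\zeta|)^{-2D-1}$.

In Case G, let $\psi(x,y)$ be smooth and symmetric, with compact support in $\{0<|x-y|<1\}$. In Case R, let $\psi(x,y)=f(|x-y|)$ with $f\in C_c^\infty(0,1)$. For real coefficients $a_p$ and points $x_p$, put $u(\zeta)=\sum_pa_pe^{i\zeta\cdot x_p}$.

The quadratic form of $\kappa_0$ is a positive multiple of $\int|u|^2\hat\phi$. Up to a constant, that of $\psi$ is bounded in absolute value by
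$$\iint|\hat\psi(\zeta,\zeta')|\,|u(\zeta)|\,|u(\zeta')|\,d\zeta\,d\zeta'\qquad\text{or}\qquad\int|\hat\psi|\,|u|^2,$$
respectively. Since $\hat\psi$ is a Schwartz function, either expression is at most $C_\psi\int|u|^2\hat\phi$, using Cauchy–Schwarz for the first. Thus $\kappa_0+t\psi\in\mathcal K$ for small $|t|$.

Comparing coefficients of $t^j$ in (1) proves the claim when $H$ is the product of $\psi$ over the steps. Polarization extends it to symmetrized products of $j$ different test functions. These determine a finite measure on multisets of labels, so the measures arising from $X$ and from $Y$ coincide. ∎

This already limits the budget of $r$ points.

**Corollary 1.** *For $r\ge4$ and large $n$, we have $k_n(r)\ge r$. The inequality is strict if $(r-1)\omega\rho>2\cdot4^D$.*

*Proof.* The number of closed walks of length $r$ through $r$ distinct points is matched, and it has positive mean for $X$. Hence $k\ge r$.

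Suppose $k=r$. Place a regular $(r-1)$-gon of side $\frac12$ well inside $\Lambda$. The open balls of radius $\frac14$ around its vertices are disjoint. Split the $i$th ball into halves $S_i$ and $V_i$, and put $P(W)=\prod_i|W\cap S_i|$.

The function $P$ counts cycles through $S_1,\dots,S_{r-1}$ in order, and $P(W)|W\cap V_i|$ counts such cycles with $V_i$ inserted after $S_i$. All of these counts are matched. Since $|Y|\le r$, we have $P(Y)\sum_i|Y\cap V_i|\le P(Y)$. The same inequality therefore holds in expectation for $X$, where it reads
$$(n-r+1)L^{-D}\cdot(r-1)\,\omega\,4^{-D}/2\le1 .$$
This fails for large $n$ if $(r-1)\omega\rho>2\cdot4^D$. ∎

To count whole clusters, we need patterns that can be recognized from their labels. Put $q=1$ in Case G and $q=D+1$ in Case R. A finite set of at least $q+1$ points is *linked* if it can be ordered so that the $i$th point is adjacent to at least $\min(i-1,q)$ earlier points. For $q=1$ this just means that it is connected.

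For linked $P\subseteq W$, the *closure* $\operatorname{cl}_W(P)$ is obtained by repeatedly adding any point of $W$ with at least $q$ neighbors in the current set. It is linked, and it is monotone in $P$ and $W$. A *cluster* of $W$ is a linked subset equal to its closure. A cluster is the closure of each initial segment of its ordering with at least $q+1$ points. In particular, $W$ has at most $|W|^{q+1}$ clusters.

For a function $\Phi$ of finite sets, define its average over rigid motions by
$$\bar\Phi(W)=L^{-D}\int_{O(D)}\int_{\mathbb R^D}\Phi(OW+x)\,dx\,dO,$$
where $dO$ is Haar probability measure. The next proof sandwiches a cluster count between statistics of low degree, as is usual in the study of limited independence [9].

**Proposition 4.** *Assume Case G or R. Let $U$ be a bounded Borel set, let $0\le F\le1$ be Borel, and let $\Phi(W)$ be the sum of $F(Z)$ over the clusters $Z$ of $W\cap U$. For every integer $s$ with $q+1\le s\le r/(2q)$,*
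$$\big|\nu(\bar\Phi)-\mathbb E\,\Phi(\Pi)\big|\le\frac{2\,(2\rho\operatorname{vol}U)^s}{s!}+o(1)\qquad(n\to\infty),$$
*where the $o(1)$ term does not depend on $Y$.*

*Proof.* **Step 1.** Let $g$ be a bounded, Borel, isometry-invariant function supported on linked sets of $l\le s$ points. We show that $\sum_{S\subseteq W}g(S)$ is matched. We may assume $g\ge0$.

A *frame* of a linked set $S$ is a graph obtained from an ordering as above by keeping exactly $\min(i-1,q)$ backward edges at the $i$th point. A *tour* of $S$ is a closed walk that uses each edge of some frame twice and uses no other edge. Tours have length $2ql-q(q+1)\le r$. Their number $\tau(S)$ is positive and invariant under isometries.

We claim that a closed walk with the same labels as a tour of $S$ is a tour of a set congruent to $S$. In Case G this is immediate.

In Case R we need only consider *generic* sets, meaning those with algebraically independent coordinates, since $X$ and $Y$ are generic almost surely. A generic frame is globally rigid: its first $D+2$ points form a complete graph, and each later point is fixed by its distances to $D+1$ affinely independent earlier points.

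We now use a theorem of Garamvölgyi, Gortler and Jordán [12, Theorem 3.6]. Let $D\ge2$, and take a generic, globally rigid framework in $\mathbb R^D$ on at least $D+2$ vertices. Then every length-preserving bijection from its edges to those of another generic framework without isolated vertices is induced by a graph isomorphism.

Distinct pairs in a generic set have distinct lengths, so equality of labels supplies such a bijection, and each edge is used twice. Global rigidity then gives congruence, which proves the claim.

Define $H=g(S)/\tau(S)$ on the label multisets of tours of such sets $S$, and $H=0$ elsewhere. By the claim, $H$ is well defined and its sum over closed walks is $\sum_Sg(S)$. The sets $\{H>a\}$, $a\ge0$, are Borel images of Borel sets, so $H$ is universally measurable. Proposition 3 applies.

**Step 2.** Let $\Psi(W)=\sum_{S\subseteq W\cap U}g(S)$, where $g$ is any bounded Borel function supported on linked sets of at most $s$ points. Then $\bar\Psi$ is a sum of statistics covered by Step 1, so $\nu(\bar\Psi)=\mathbb E\,\bar\Psi(X)$.

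For each $O$, the set of $x$ with $U\subseteq O\Lambda+x$ has volume $L^D+O(L^{D-1})$. The other $x$ for which $U$ meets $O\Lambda+x$ have total volume $O(L^{D-1})$. Since $\binom nlL^{-Dl}\to\rho^l/l!$, it follows that
$$\nu(\bar\Psi)=\mathbb E\,\Psi(\Pi)+o(1). \tag{4}$$

**Step 3.** For linked $Z\subseteq W\cap U$, let $b_Z$ count the other points of $W\cap U$ with at least $q$ neighbors in $Z$. Thus $Z$ is a cluster exactly when $b_Z=0$. Let $N_s(W)$ be the number of linked $s$-subsets of $W\cap U$, and put
$$\Psi(W)=\sum_{Z\text{ linked},\ |Z|<s}F(Z)\sum_{i<s-|Z|}(-1)^i\binom{b_Z}{i}.$$
Adding any of the $b_Z$ points to $Z$ leaves it linked. So both $\Psi$ and $N_s$ have the form treated in Step 2.

Bonferroni's inequality gives $\big|\mathbf 1\{b=0\}-\sum_{i<p}(-1)^i\binom bi\big|\le\binom bp$. The sum of $\binom{b_Z}{s-|Z|}$ over $|Z|<s$ is at most $(2^s-1)N_s$. Each cluster with at least $s$ points is the closure of a linked $s$-set, so there are at most $N_s$ such clusters. Hence $|\Phi-\Psi|\le2^sN_s$.

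Now apply (4) to $\Psi$ and $N_s$, and use $\mathbb E\,N_s(\Pi)\le(\rho\operatorname{vol}U)^s/s!$. ∎

### 2.3 The exponential lower bound

A surrogate must contain long paths, because $X$ does. Since it is finite, it must also have a boundary. We find a cluster occupying only $O(t)$ boxes that witnesses this boundary and whose mean count in $\Pi$ is exponentially small in $t$. The witness has to be thin, since by Proposition 4 the traces only control regions of volume $O(r)$.

Fix $M>0$. For a site $u\in\mathbb Z^D$, let $Q_u=M(u+[0,1)^D)$, and let $Q_u^+$ be the union of the boxes $Q_v$ with $\|v-u\|_\infty\le1$. For a set of sites $\mathcal S$, let $Q^+_{\mathcal S}=\bigcup_{u\in\mathcal S}Q_u^+$. In a configuration $W$ we use the following terms.

- A *piece at $u$* is a linked subset of $W\cap Q_u$ of $\ell_\infty$-diameter at least $M/2$.
- A piece $P$ at $u$ *leads to* a piece $P'$ at a nearest neighbor of $u$ if $P'\subseteq\operatorname{cl}_{W\cap Q_u^+}(P)$.
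- $P$ is *blocked* if, for some nearest neighbor $v$ of $u$, it leads to no piece at $v$.
- The site $u$ is *good* if it has a piece and has no blocked piece. Otherwise it is *bad*.

If $Z$ is a cluster of $W\cap Q^+_{\mathcal S}$ and $P\subseteq Z$ is a piece at $u\in\mathcal S$, then monotonicity of closure gives
$$\operatorname{cl}_{W\cap Q_u^+}(P)=\operatorname{cl}_{Z\cap Q_u^+}(P)\subseteq Z. \tag{5}$$
In particular, $P$ is blocked in the configuration $Z$ exactly when it is blocked in $W$.

Given $\eta>0$, we can arrange that
$$\mathbb P(u\text{ is bad in }\Pi)\le\eta \tag{6}$$
in each of the following two situations.

*Case G, with $\rho>\rho_c$.* We use a theorem of Penrose and Pisztora [13], also in [11, Chapter 10]. With probability tending to 1 as $a\to\infty$, the set $\Pi\cap[0,a]^D$ has a component of $\ell_\infty$-diameter at least $a/2$ and no other component of diameter at least $a/10$. Apply this to $Q_u^+$ and to each of its $3^D$ boxes, and take $M$ large.

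*Case R, with $\rho$ large in terms of $D$ and $\eta$.* Take $M=1/(3\sqrt D)$, so that any two points of $Q_u^+$ are adjacent. Then $u$ is good whenever every box of $Q_u^+$ has a piece. The probability of this tends to 1 as $\rho\to\infty$.

Fix an integer $t\ge1$. A *run* is a sequence of pieces $P_0,\dots,P_m$, each leading to the next, such that $m\le2\cdot3^Dt$ and the first coordinate of the site increases by at least $t$ from $P_0$ to $P_m$.

Two sites are *$*$-adjacent* if their $\ell_\infty$-distance is 1. Put $K=6\cdot3^D$, and let $\mathcal A$ be the family of $*$-connected sets of at most $Kt$ sites that contain $0$. The usual count of lattice animals gives $|\mathcal A|\le\beta^t$ for some $\beta=\beta(D)\ge1$. For $\mathcal S\in\mathcal A$, let $\Phi_{\mathcal S}(W)$ count the clusters of $W\cap Q^+_{\mathcal S}$ that contain blocked pieces at $t$ or more sites of $\mathcal S$. By (5), this property depends on the cluster alone.

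The next argument adapts the device of Antal and Pisztora [10] of walking around the outer boundary of bad boxes. We add blocked sites one at a time, so that all of them are seen from a single cluster.

**Proposition 5.** *If a finite set $W$ contains a run, then $\Phi_{\mathcal S}(W-Mu)\ge1$ for some $u\in\mathbb Z^D$ and $\mathcal S\in\mathcal A$.*

*Proof.* Choose a run $P_0,\dots,P_m$ whose last site has the largest possible first coordinate, and translate that site to $0$. Let $\mathcal B_0=\{0,e_1,\dots,te_1\}$. We build $*$-connected sets $\mathcal B_1,\dots,\mathcal B_t$ by adding one site at a time.

Given $\mathcal B_j$ with $j<t$, let $\Gamma_j$ be the set of sites outside $\mathcal B_j$ that are $*$-adjacent to it and are joined to infinity by a nearest-neighbor path avoiding it. A theorem of Kesten says that this boundary of a finite $*$-connected set is connected by nearest-neighbor steps [14, Theorem 4]. Also $|\Gamma_j|\le3^D|\mathcal B_j|\le2\cdot3^Dt$.

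All sites of $\mathcal B_j$ have first coordinate at least $-j$. The run starts at first coordinate at most $-t$ and ends in $\mathcal B_j$. So the piece $P$ just before its first entry into $\mathcal B_j$ lies at a site of $\Gamma_j$.

Consider all pieces reached from $P$ by zero or more "leads to" steps within $\Gamma_j$. Suppose that none of them is blocked. Then every nearest-neighbor path in $\Gamma_j$ from the site of $P$ can be followed by pieces.

The set $\Gamma_j$ contains a site with first coordinate at most $-1$ and a site with first coordinate at least $t+1$. Follow a path to the former, and then a self-avoiding path to the latter. The second part is a run that ends at a positive first coordinate, contrary to our choice.

Hence one of these pieces is blocked. Add its site to $\mathcal B_j$ to obtain $\mathcal B_{j+1}$.

Let $\mathcal S$ consist of the sites of the run and all sites within $\ell_\infty$-distance 1 of $\mathcal B_t$. It contains every $\Gamma_j$ and has at most $2\cdot3^Dt+1+3^D(2t+1)\le Kt$ sites, so $\mathcal S\in\mathcal A$. By (5), the cluster $\operatorname{cl}_{W\cap Q^+_{\mathcal S}}(P_0)$ contains the run and all $t$ blocked pieces, which lie at distinct sites. ∎

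**Proposition 6.** *There is $\rho_1=\rho_1(D)$ with the following property. Assume Case G with $\rho>\rho_c$, or Case R with $\rho\ge\rho_1$. If $Y$ is a $k$-surrogate, $r\ge C$ and $n$ is large, then $k\ge e^{cr}$.*

*Proof.* Choose $\eta=\eta(D)\le2^{-5}$ so that $\beta\,(2^K\eta^{1/3^D})^{1/2}\le\frac1{16}$. Then choose $M$, and in Case R also $\rho_1$, so that (6) holds.

Let $\Phi_0(W)$ count the clusters of $W\cap Q^+_{\mathcal B_0}$ that contain a run along the sites $0,e_1,\dots,te_1$. Again this property depends on the cluster alone.

If $|W|\le k$, then $\Phi_0(W-Mu)$ is at most $k^{q+1}$. It vanishes unless $Q_u$ meets $W$ and $W$ contains a run. Proposition 5 therefore gives
$$\sum_u\Phi_0(W-Mu)\le k^{q+2}\sum_{\mathcal S\in\mathcal A}\sum_u\Phi_{\mathcal S}(W-Mu).$$
Take $W=OY+x$ and integrate over $O$ and $x\in[0,M)^D$. This yields
$$\nu(\bar\Phi_0)\le k^{q+2}\sum_{\mathcal S\in\mathcal A}\nu(\bar\Phi_{\mathcal S}). \tag{7}$$

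We next estimate these counts for $\Pi$. If all sites of $\mathcal B_0$ are good, then $\Phi_0(\Pi)\ge1$. The event that a given one is bad is independent of the joint state of all but four of the others. Since $\eta\le\frac12(1-\frac12)^4$, the Lovász local lemma gives
$$\mathbb E\,\Phi_0(\Pi)\ge2^{-t-1}.$$

If $\Phi_{\mathcal S}(\Pi)>0$, then $\mathcal S$ has $t$ bad sites. At least $t/3^D$ of them are congruent modulo 3, and such sites are independent. So this event has probability at most $2^{Kt}\eta^{t/3^D}$. Since $\Phi_{\mathcal S}(\Pi)\le|\Pi\cap Q^+_{\mathcal S}|^{q+1}$, the Cauchy–Schwarz inequality gives
$$\sum_{\mathcal S\in\mathcal A}\mathbb E\,\Phi_{\mathcal S}(\Pi)\le Ct^{q+1}16^{-t}.$$

Every region involved has volume at most $(3M)^DKt$. Take $s=K't$, where $K'=K'(D,\rho)$ is a large integer. Since $s!\ge(s/e)^s$, each error in Proposition 4 is then at most $(16\beta)^{-t}$ for large $n$. The choice $t=\lfloor r/(2qK')\rfloor$ makes that proposition applicable, and (7) becomes
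$$2^{-t-1}-16^{-t}\le k^{q+2}\,(Ct^{q+1}+1)\,16^{-t}.$$
Thus $k^{q+2}\ge4^t$ once $t$ is large. ∎

### 2.4 Matching quantiles

We now drop exactness and compare the eigenvalue distributions directly. Write $\sigma_i$ for the $i$th largest eigenvalue, and put
$$\Delta(Y)=\sup_{\kappa\in\mathcal K}\ \sup_{\lambda}\left|\mathbb E\,\frac{\#\{i:\sigma_i(B)>\lambda\}}{|Y|}-\mathbb E\,\frac{\#\{i:\sigma_i(A)>\lambda\}}{n}\right|.$$
Let $\Delta_n(k)$ be the infimum of $\Delta(Y)$ over $k$-surrogates. If the interlacing sought in [1, Equation (1)] held almost surely for every $\kappa\in\mathcal K$, we would have $\Delta(Y)\le2/k$. At high density, no surrogate achieves this for large $k$.

**Proposition 7.** *Let $k\ge2$ and let $n$ be large. Then $\Delta_n(k)\le Ck^{-1/D}$ for every $\rho$, and $\Delta_n(k)\le Ce^{-ck}$ for $\rho<\rho_c$. After increasing $\rho_1(D)$ if necessary, for $\rho\ge\rho_1$ we have*
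$$\Delta_n(k)\ge c\,k^{-1/D}(\log k)^{1-2D}.$$

*Proof.* **Upper bounds.** With cells as in Proposition 2, let $V$ be the fragment containing a uniformly chosen point of $X$. The mean eigenvalue distribution of $\kappa(V,V)$ equals that of the block-diagonal matrix $A'$ formed from all fragments. Let $Y=V$ if $|V|\le k$, and let $Y$ be a single point otherwise. The error for any kernel is at most
$$\mathbb E\operatorname{rank}(A-A')/n+\mathbb P(|V|>k).$$
For $\rho<\rho_c$, use one cell, so that $A=A'$, and apply (3) with $l=1$.

In general, use a shifted grid with $\rho\ell^D=k/2$. The nonzero rows of $A-A'$ belong to points within distance 1 of a cell wall, so the first term is at most $2D/\ell$. The second is at most $e^{-k/6}$ by Chernoff's bound.

**Lower bound.** We first show that ranks of kernel matrices count percolation components. Write $\Delta=\Delta(Y)$.

Embed the lattice $\mathbb Z^D$ in $\mathbb R^D$ with spacing $\frac12$. Let $O_e$ be the open ball of radius $\frac18$ around the midpoint of the edge $e$. These balls have disjoint closures. Call $e$ *open* in $W$ if $W$ meets $O_e$.

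For an integer $R\ge2$, let $I_u=Ru+\{0,\dots,2R\}^D$ in lattice coordinates. Fix a residue class $\mathcal U$ of $\mathbb Z^D$ modulo 3, so that the boxes $I_u$, $u\in\mathcal U$, are disjoint. Fix also $E\subseteq I_0$.

For $x\in O_e$, where $e=vv'$ is an edge of one of these boxes $I_u$, take the vector $\delta_v-\delta_{v'}$ and set its coordinates in $Ru+E$ to zero. Let $f(x)$ be the result, normalized if it is nonzero. Put $f=0$ elsewhere. Define $\kappa(x,y)=\langle f(x),f(y)\rangle$ for $x\ne y$, and $\kappa(x,x)=1$. This kernel vanishes for $|x-y|\ge\frac34$.

Although $\kappa$ is discontinuous, it is the pointwise limit of the kernels
$$\langle f_m(x),f_m(y)\rangle+\sqrt{1-\|f_m(x)\|^2}\,\sqrt{1-\|f_m(y)\|^2}\;\kappa_0(mx,my),$$
which lie in $\mathcal K$. Here $f_m(x)=f(x)\min\{1,m\operatorname{dist}(x,\mathbb R^D\setminus\bigcup_eO_e)\}$. The uniform distance between distribution functions is lower semicontinuous under weak convergence, so the bound $\Delta$ applies to $\kappa$ as well. At $\lambda=0$ it says that $\operatorname{rank}\kappa(W,W)$ is matched up to an error $n\Delta$.

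Let $m_u(E)$ be the number of open components of $I_u$ that miss $Ru+E$, counting isolated vertices. A function on $I_u$ that vanishes on $Ru+E$ is orthogonal to all $f(x)$, $x\in W$, exactly when it is constant on open components. Hence
$$\operatorname{rank}\kappa(W,W)=\#\{x\in W:f(x)=0\}+\sum_{u\in\mathcal U}\big(|I_0\setminus E|-m_u(E)\big), \tag{8}$$
where only finitely many summands are nonzero.

Take $E_0,\dots,E_p\subseteq I_0$, with $E_1$ and $E_2$ at lattice distance at least 2. Sum (8) over $E=E_0\cup\bigcup_{j\in J}E_j$, for $J\subseteq\{1,\dots,p\}$, with signs $(-1)^{|J|+1}$. No vertex or edge touches both $E_1$ and $E_2$, so all terms other than the $m_u$ cancel. What remains counts the components that miss $Ru+E_0$ and meet each of $Ru+E_1,\dots,Ru+E_p$. After summing over the classes $\mathcal U$, every such count is matched up to an error $3^D2^pn\Delta$.

We use two counts, each taken over all boxes $I_u$.

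- $\Theta(W)$ counts *spanning* components, which meet all $2D$ faces.
- $\Psi(W)$ counts *dead ends*. These are pairs of a direction $i$ and a component that meets the hyperplanes $x_i=Ru_i$ and $x_i=Ru_i+R$, but not $x_i=Ru_i+2R$.

Both are matched up to an error $Cn\Delta$.

Let $|W|\le k$, and let $\mathcal F$ be the set of $u$ for which $I_u$ has a spanning component. Each such box has an open edge, so $|\mathcal F|\le3^Dk$.

Suppose that a component of $I_u$ meets the first two hyperplanes in direction $i$ and is not a dead end. Then it crosses the far half of $I_u$, so $I_{u+e_i}$ has a component meeting its own first two hyperplanes. Since $W$ is finite, this process must stop. Thus every line in direction $e_i$ through $\mathcal F$ carries a dead end in that direction.

By the Loomis–Whitney inequality, some coordinate projection of $\mathcal F$ has at least $|\mathcal F|^{1-1/D}\ge|\mathcal F|/(3k^{1/D})$ elements. At most $T=(2R+1)^{D-1}$ components meet a given face, and therefore
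$$\Theta(W)\le3T\,k^{1/D}\,\Psi(W). \tag{9}$$

Finally consider $X$. As $n\to\infty$, the open edges in an interior box converge to independent bond percolation with parameter $1-e^{-\rho\omega8^{-D}}$. For large $\rho$ this exceeds $\frac12$, and so is supercritical. With probability at least $1-Ce^{-cR}$, such a box has a spanning component and no other component of diameter at least $R$ ([13, 15]; see [10, Section 2]). It then has no dead end.

Let $k$ be large, and choose $R=\lceil C\log k\rceil$ so that the exceptional probability is at most $1/k$. The number of boxes per data point tends to $a=\rho^{-1}(2/R)^D$, and boundary boxes are negligible. For large $n$,
$$\mathbb E\,\Theta(X)/n\ge a/2,\qquad \mathbb E\,\Psi(X)/n\le2aDT/k.$$
Applying $\nu$ to (9) gives
$$a/2-C\Delta\le3Tk^{1/D}\big(2aDT/k+C\Delta\big).$$
Since $D\ge2$, the first term on the right is at most $a/4$ for large $k$. Hence $\Delta\ge cR^{1-2D}k^{-1/D}$. Small $k$ are covered by decreasing $c$, because $\Delta_n(k)$ is nonincreasing in $k$. ∎

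## 3 Conclusion and future work

The approximate moment matching of [1] can be made exact for all kernels of a given finite range, with a number of points that does not depend on $n$. That number is linear in the number of moments below the percolation threshold and exponential above it. The exponential cost comes from requiring a probability distribution, since Proposition 1 matches $r$ moments with signed weights on sets of at most $r$ points at every density.

These results have several limitations.

First, the lower bounds concern rules that serve a whole class of kernels and have the form $B=\kappa(Y,Y)$ with $Y\subset\mathbb R^D$. They do not cover a design tuned to one kernel, or periodic boundary conditions. Proposition 7 also concerns eigenvalues pooled over trials, whereas the experiments in [1] average the ordered eigenvalues.

Second, the radial bound and the quantile lower bound are proved only for $\rho\ge\rho_1$. The radial proof uses rigid clusters, so the threshold for radial kernels may be larger than $\rho_c$. We also do not know whether the logarithmic factor in Proposition 7 can be removed.

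Finally, at $\rho=\rho_c$ we have only $r\le k_n(r)\le e^{Cr}$. It would be interesting to know whether the growth there is polynomial, with an exponent determined by critical percolation.
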